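# Q-learning with Linear Function Approximation: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** Melo and Ribeiro stated that Q-learning with linear function approximation converges with probability 1 under a fixed, exploring, geometrically ergodic learning policy, provided that the absolute values of the basis functions sum to at most 1. This statement is false, so it has no proof at full strength. We prove a corrected version. Let $\gamma$ be the discount factor and $\lambda>0$ the least eigenvalue of the second-moment matrix of the basis functions. Under the original hypotheses and the extra condition $\gamma^2\le\lambda$, the iterates converge to the unique solution of the projected Bellman equation. For every pair with $\gamma^2>\lambda$, we give a one-state instance in which that equation has no solution and the iterates tend to infinity. The convergence proof is self-contained and also applies whenever an Euler step of the mean update is a contraction in some norm. It uses no differential equation, Poisson equation or martingale theorem.

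## I. INTRODUCTION

Q-learning [2] estimates the optimal action values of a Markov decision process from observed transitions. When the states are too numerous to tabulate, the estimate is commonly restricted to the span of finitely many basis functions. Convergence can then fail [3], and one would like simple conditions that restore it.

Theorem 3.1 of Melo and Ribeiro [1] proposes such a condition. It asserts that, for a fixed learning policy that explores and mixes well, it suffices that the basis functions satisfy $\sum_i|\xi_i|\le1$. However, multiplying all basis functions by a constant $s>0$ has the same effect on the estimated values as multiplying the step-sizes by $s^2$. Any bounded basis can therefore be normalized, and normalization cannot prevent divergence.

**The theorem of [1] is false as stated, and what we prove is a corrected version with one additional hypothesis.** We determine exactly which values of the discount factor and of the least eigenvalue of the feature second-moment matrix guarantee its conclusion. The rest of its generality is kept: the state space may be continuous, the data come from one trajectory with an arbitrary initial state, and the step-sizes need not be monotone.

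The proof cuts time into blocks whose step-sizes add up to about $\eta$. A variance computation shows that each late block acts as one Euler step of the mean update, up to a relative error $O(\eta^2)$. If that step is a contraction, it reduces the distance to the fixed point by a fraction of order $\eta$. The iterates thus end within $O(\eta)$ of the fixed point, and $\eta$ is arbitrary.

Section II fixes the setting, Section III states the results and Section IV compares them with earlier work. Section V contains the counterexamples. The convergence proof is in the appendix.

## II. THE MARKOV DECISION PROCESS FRAMEWORK

Consider a Markov decision process $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ with compact state space $\mathcal X\subset\mathbb R^p$, finite action set $\mathcal A$, transition kernels $\mathsf P_a$, bounded reward $r(x,a,y)$ and discount factor $0\le\gamma<1$. All functions are Borel measurable. The Bellman operator is

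$$(\mathbf Hq)(x,a)=\int\Big[r(x,a,y)+\gamma\max_b q(y,b)\Big]\mathsf P_a(x,dy).$$

Given basis functions $\xi=(\xi_1,\dots,\xi_M)^\top$ on $\mathcal X\times\mathcal A$, put $Q_\theta=\xi^\top\theta$ for $\theta\in\mathbb R^M$.

A fixed stationary policy $\delta$ generates transitions $Y_t=(x_t,a_t,x_{t+1})$. The states form a Markov chain with kernel $\mathsf P_\delta$. The algorithm is

$$\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,Y_t),\tag{1}$$

where

$$F(\theta,(x,a,y))=\xi(x,a)\Big(r(x,a,y)+\gamma\max_bQ_\theta(y,b)-Q_\theta(x,a)\Big).$$

Let $\mu_X$ be an invariant probability measure of $\mathsf P_\delta$, and let

$$\hat\mu(dx,a,dy)=\mu_X(dx)\,\delta(x,a)\,\mathsf P_a(x,dy).$$

We write $\hat{\mathbb E}$ for expectation under $\hat\mu$. Both $x$ and $y$ have law $\mu_X$ under this measure. Define

$$\Sigma=\hat{\mathbb E}\big[\xi(x,a)\xi(x,a)^\top\big],\qquad d_n(x)=\sup_{|g|\le1}\big|\mathsf P_\delta^ng(x)-\mu_Xg\big|.$$

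The function $d_n$ is measurable, since the supremum can be restricted to a fixed countable set of continuous functions.

The hypotheses of [1] are the following.

- **(H1)** The chain is geometrically ergodic: $d_n(x)\le K(x)\rho^n$ for all $n$ and $x$, with $K(x)<\infty$ and $\rho<1$.
- **(H2)** $\delta(x,a)>0$ for every $a$ and $\mu_X$-almost every $x$.
- **(H3)** $\sum_i|\xi_i(x,a)|\le1$ everywhere, and $\Sigma$ is invertible.
- **(H4)** The step-sizes are deterministic and nonnegative, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

In [1] the basis is assumed linearly independent and $\Sigma^{-1}$ appears in the conclusion, so we have made invertibility explicit. We read the condition printed there as $\sum_t\alpha_t^2\le\infty$ in the usual strict sense.

The orthogonal projection on the span of the basis is $\mathcal P_{\mathcal Q}q=\xi^\top\Sigma^{-1}\hat{\mathbb E}[\xi q]$. The *projected Bellman equation* is

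$$Q_\theta=\mathcal P_{\mathcal Q}\mathbf HQ_\theta.\tag{2}$$

The mean update and its Euler step of length $\eta>0$ are

$$h(\theta)=\hat{\mathbb E}[F(\theta,\cdot)]=\hat{\mathbb E}[\xi\,\mathbf HQ_\theta]-\Sigma\theta,\qquad T_\eta\theta=\theta+\eta h(\theta).$$

Since $\mathcal P_{\mathcal Q}\mathbf HQ_\theta-Q_\theta=\xi^\top\Sigma^{-1}h(\theta)$ and the $\xi_i$ are linearly independent,

$$\theta\text{ solves (2)}\iff h(\theta)=0\iff T_\eta\theta=\theta.\tag{3}$$

## III. MAIN RESULT

The claim in [1] is that (H1)–(H4) alone make (1) converge with probability 1 (w.p.1) to a solution of (2). The next theorem replaces that claim.

**Theorem 3.1:** Fix $\gamma\in[0,1)$ and $\lambda\in(0,1]$.

1) **Convergence.** Suppose $\gamma^2\le\lambda$. In every instance satisfying (H1)–(H4) with discount factor $\gamma$ and $\lambda_{\min}(\Sigma)=\lambda$, equation (2) has a unique solution $\theta^*$. For every initial state and every $\theta_0$, we have $\theta_t\to\theta^*$ w.p.1.

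2) **Divergence.** Suppose $\gamma^2>\lambda$. There is an instance satisfying (H1)–(H3), with one state, two actions, one basis function, discount factor $\gamma$ and $\Sigma=\lambda$, in which (2) has no solution. In this instance, $\theta_t\to+\infty$ w.p.1 for every $\theta_0$ and all step-sizes satisfying (H4).

Statement 2 is proved in Section V. Statement 1 is a consequence of the next two results, which also cover some instances with $\gamma^2>\lambda$.

**Theorem 3.2:** Assume (H1), (H3) and (H4). Suppose that $T_\tau$ is a contraction for some $\tau>0$ and some norm on $\mathbb R^M$. Then (2) has a unique solution $\theta^*$, and $\theta_t\to\theta^*$ w.p.1 for every initial state and every $\theta_0$.

*Proof:* See Appendix I, parts A and B.

**Proposition 3.3:** Assume (H1)–(H3). The contraction hypothesis of Theorem 3.2 holds under either of the following conditions:

$$\gamma^2\,\hat{\mathbb E}\Big[\max_bQ_u(y,b)^2\Big]\le\hat{\mathbb E}\big[Q_u(x,a)^2\big]\quad\text{for all }u\in\mathbb R^M;\tag{4}$$

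$$\Sigma_{ii}-\sum_{j\ne i}|\Sigma_{ij}|>\gamma\,\hat{\mathbb E}|\xi_i|\quad\text{for all }i.\tag{5}$$

*Proof:* See Appendix I, part C.

*Proof of Statement 1 of Theorem 3.1:* By (H3), $|Q_u|\le\|u\|_\infty\le\|u\|_2$. The left side of (4) is therefore at most $\gamma^2\|u\|_2^2$. Its right side equals $u^\top\Sigma u\ge\lambda\|u\|_2^2$. Thus (4) holds and Theorem 3.2 applies. ∎

If the $\xi_i$ are indicators of disjoint sets of positive stationary probability, then $\Sigma$ is diagonal and $\Sigma_{ii}=\hat{\mathbb E}|\xi_i|$. Condition (5) then holds for every $\gamma<1$. For tabular and grid representations, the conclusion of [1] thus holds under (H1)–(H4) alone.

## IV. RELATED WORK

Divergence under linear function approximation goes back to Baird [3] and to Tsitsiklis and Van Roy [4]. De Farias and Van Roy [5] showed that the projected equation may have no solution. The closest antecedent of our first example is due to Mehta and Meyn [6, Sec. 2.2]. They analyze one nonnegative basis function under a fixed policy and identify when (2) has zero, one or two solutions. Our example uses the same mechanism, which is not new. We tune it to meet the hypotheses of [1] for every $\gamma^2>\lambda$, and we prove divergence of the random iterates.

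Melo, Meyn and Ribeiro [7] later obtained convergence by the ODE method under a condition that compares the learning policy with greedy policies. Condition (4) is the non-strict form of a variant used by Chen, Zhang, Doan, Clarke and Maguluri [8], who prove mean-square bounds for finite state spaces. They also note that normalizing the features loses no generality. The sufficiency of $\gamma^2<\lambda$ is thus an easy consequence of a known condition, although we have not seen the exact threshold of Theorem 3.1 stated before.

Condition (5) is a simple version of the row-dominance condition of Lim and Lee [9]. Lee and Lim [10] obtain contraction of the Euler step in a suitable norm from a joint spectral radius condition, and apply it to finite models with independent samples.

The stochastic part of the argument in [1] is delegated to a general theorem of Benveniste, Métivier and Priouret [11], which relies on the Poisson equation, together with a converse Lyapunov theorem. Another route first proves that the iterates are bounded, by rescaling them and passing to a limiting ODE. It is due to Borkar and Meyn [12] and was extended to Markovian noise by Liu, Chen and Zhang [13]. Our normalization by $1+\|\theta\|$ is borrowed from this approach.

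Grouping iterations by their total step-size is also classical; see Bertsekas and Tsitsiklis [14, Ch. 4]. The method closest to ours is the skeleton-iterate technique of Qian, Xie, Liu and Zhang [15], which uses blocks of shrinking total step-size and a supermartingale argument. Liu, Xie and Zhang [16] instead combine the Poisson equation with a Moreau envelope of the norm. Both papers obtain rates, which we do not.

Our simplification comes from keeping the total step-size of a block fixed. The only probabilistic input is then a second-moment bound, and everything after it is pathwise. The norm needs no smoothing, and one scalar inequality gives both boundedness and convergence.

## V. TWO ILLUSTRATIVE EXAMPLES

### A. Proof of Statement 2 of Theorem 3.1

Let $0<\lambda<\gamma^2$. Take one state, actions $\{0,1\}$ and reward $r\equiv1$. The policy chooses action 1 with probability $q\in(0,\lambda)$. The basis function is

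$$\xi(1)=1,\qquad\xi(0)=s:=\sqrt{\frac{\lambda-q}{1-q}}\in(0,1).$$

Then (H1)–(H3) hold and $\Sigma=\lambda$. As $q\to0$, the mean $\bar\xi=(1-q)s+q$ tends to $\sqrt\lambda$. We may therefore fix $q$ so that $\gamma\bar\xi>\lambda$.

*There is no fixed point.* We have

$$h(\theta)=\begin{cases}\bar\xi+(\gamma\bar\xi-\lambda)\theta,&\theta\ge0,\\ \bar\xi+(\gamma s\bar\xi-\lambda)\theta,&\theta\le0.\end{cases}$$

Since $\xi\ge s$, we also have $\lambda\ge s\bar\xi$. Hence $h\ge\bar\xi>0$ everywhere, and (2) has no solution by (3).

*The iterates diverge.* Discard finitely many steps so that $\alpha_t\le1/2$. When $\theta_t\le0$,

$$\theta_{t+1}-\theta_t=\alpha_t\xi(a_t)\big(1+(\gamma s-\xi(a_t))\theta_t\big)\ge s\alpha_t.$$

Thus $\theta_N>0$ at some finite time $N$. When $\theta_t>0$,

$$\theta_{t+1}\ge(1+\alpha_tZ_t)\theta_t,\qquad Z_t=\xi(a_t)\big(\gamma-\xi(a_t)\big)\in[-1,1].$$

The iterates therefore stay positive after time $N$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get

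$$\log\theta_n\ge\log\theta_N+\sum_{t=N}^{n-1}\big(\alpha_tZ_t-\alpha_t^2\big).$$

The $Z_t$ are independent and bounded, with common mean $\gamma\bar\xi-\lambda>0$. A series of independent centered variables with summable variances converges w.p.1, and this applies to $\sum_t\alpha_t(Z_t-\mathbb EZ_t)$. By (H4), $\log\theta_n\to+\infty$ w.p.1. ∎

For a numerical instance, take $\gamma=9/10$, the uniform policy, $\xi(0)=1/2$ and $\xi(1)=1$. Then $h(\theta)=3/4+\theta/20$ for $\theta\ge0$, and $h(\theta)=3/4-23\theta/80$ for $\theta\le0$.

### B. A soft partition

One might try to repair [1] by requiring $\xi_i\ge0$ and $\sum_i\xi_i=1$. This fails for every $\gamma\in(0,1)$.

Let $\mathcal X=\mathcal A=\{0,1\}$, and let the next state equal the action. In both states, choose action 1 with probability $q\in(0,1)$. Fix $s>0$ with $\gamma(1-s)>s$, and set

$$\varphi(x,a)=a\big(s+(1-s)x\big),\qquad \xi=(\varphi,1-\varphi)^\top,\qquad r=\varphi.$$

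Under $\hat\mu$, the variables $x$ and $a$ are independent Bernoulli variables with parameter $q$, and $y=a$. The chain is stationary after one step and $\varphi$ is not constant, so (H1)–(H3) hold. As $q\to0$,

$$\operatorname{Var}\varphi=qs^2+O(q^2),\qquad\operatorname{Cov}(\varphi,a)=qs+O(q^2).$$

Fix $q$ so small that $\gamma(1-s)\operatorname{Cov}(\varphi,a)\ge\operatorname{Var}\varphi$.

Write $v=\theta(1)-\theta(2)$ and $v^+=\max(v,0)$. The temporal difference $\Delta=r+\gamma\max_bQ_\theta(y,b)-Q_\theta(x,a)$ equals $(1-v)\varphi+\gamma(1-s)v^+a$ plus a constant. Hence

$$\operatorname{Cov}(\varphi,\Delta)\ge(1-v+v^+)\operatorname{Var}\varphi>0.$$

If $h(\theta)$ were zero, $\Delta$ would be orthogonal to both $\varphi$ and $1$, and this covariance would vanish. So (2) has no solution. By the remark in Appendix I-B, under (H4) the iterates converge with probability 0.

## VI. CONCLUDING REMARKS

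The error in [1] lies in the proof of its Proposition 1.1. Hölder's inequality and the upper bound $\|\Sigma u\|_\infty\le\|u\|_\infty$, numbered (14) there, are applied to a term that is subtracted. Lower bounds would be needed, and (H3) does not provide suitable ones. Condition (5) is one way to make that maximum-norm argument valid.

The threshold $\gamma^2=\lambda$ is sharp in the worst case: no weaker condition on the pair $(\gamma,\lambda)$ suffices. It is not necessary for a particular instance, as tabular Q-learning shows.

Finally, our proof uses (H1) only through $\sum_nd_n(x)<\infty$ for each $x$. The convergence statements remain true under this weaker mixing assumption.

## APPENDIX I: PROOFS OF THEOREM 3.2 AND PROPOSITION 3.3

Fix a norm $\|\cdot\|$ on $\mathbb R^M$. Since $r$ and $\xi$ are bounded, there is $L\ge1$ such that, for all $\theta,\theta',Y$,

$$\|F(\theta,Y)-F(\theta',Y)\|\le L\|\theta-\theta'\|,\qquad\|F(\theta,Y)\|\le L(1+\|\theta\|).\tag{6}$$

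The same bounds hold for $h$.

### A. Averages over blocks

Fix $\eta\in(0,1/2]$. Cut time into consecutive blocks $B_k=\{t_k,\dots,t_{k+1}-1\}$, starting at $t_0=0$ and closing each block as soon as $\eta_k:=\sum_{t\in B_k}\alpha_t$ is at least $\eta$. By (H4), the blocks are finite and deterministic, and $\eta_k\to\eta$. Define

$$\nu_kf=\frac1{\eta_k}\sum_{t\in B_k}\alpha_tf(Y_t).$$

**Lemma 1.1:** Assume (H1) and (H4). For every bounded $f$ and every initial state, $\nu_kf\to\hat\mu f$ w.p.1.

*Proof:* We may assume $|f|\le1$. Put $D=\sum_{n\ge0}d_n$, which is finite everywhere, and $S_m=\{(x,a,y):D(y)\le m\}$.

Suppose first that $x_0$ has law $\mu_X$ and that $f$ vanishes outside $S_m$. Let $g(x)=\mathbb E[f(Y_0)\mid x_0=x]$ and $c_n=\operatorname{Cov}(f(Y_0),f(Y_n))$. For $n\ge1$, the Markov property gives

$$c_n=\mathbb E\big[f(Y_0)\big(\mathsf P_\delta^{n-1}g(x_1)-\mu_Xg\big)\big].$$

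Thus $\sum_{n\ge1}|c_n|\le\mathbb E[|f(Y_0)|D(x_1)]\le m$, while $c_0\le1$. Using $2\alpha_s\alpha_t\le\alpha_s^2+\alpha_t^2$, we obtain

$$\mathbb E\sum_k(\nu_kf-\hat\mu f)^2\le\frac1{\eta^2}\sum_k\sum_{s,t\in B_k}\alpha_s\alpha_t|c_{|t-s|}|\le\frac{1+2m}{\eta^2}\sum_t\alpha_t^2<\infty.$$

The series on the left is finite w.p.1, so its terms tend to 0.

For general $f$, apply this to $f\mathbb 1_{S_m}$ and to $\mathbb 1_{S_m}$. It follows that $\limsup_k|\nu_kf-\hat\mu f|\le2\hat\mu(S_m^c)$ w.p.1, and this bound tends to 0 as $m\to\infty$.

It remains to change the initial law. For each $n$, the event $E=\{\nu_kf\to\hat\mu f\}$ depends only on $(Y_t)_{t\ge n}$. Let $g_n(x)$ be its probability when the chain is started from $x$ at time $n$. The stationary case gives $\mu_Xg_n=1$. Hence

$$\mathbb P[E\mid x_0=x]=\mathsf P_\delta^ng_n(x)\ge1-d_n(x)\longrightarrow1.\qquad∎$$

The lemma implies that, w.p.1,

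$$\varepsilon_k:=\sup_\theta\frac{\|\nu_kF(\theta,\cdot)-h(\theta)\|}{1+\|\theta\|}\longrightarrow0.\tag{7}$$

To see this, let $G(u,s,Y)$ be $F(u,Y)$ with $r$ replaced by $sr$. For $s=1/(1+\|\theta\|)$ we have $sF(\theta,Y)=G(s\theta,s,Y)$. The maps

$$(u,s)\mapsto\nu_kG(u,s,\cdot)-\hat\mu G(u,s,\cdot)$$

have a common Lipschitz constant on the compact set $\{\|u\|\le1\}\times[0,1]$. By Lemma 1.1, w.p.1 they tend to 0 on a countable dense subset. They therefore tend to 0 uniformly, which gives (7).

### B. Convergence of the iterates

Write $z_k=\theta_{t_k}$ and $w_k=1+\|z_k\|$. Set $C=4L^2e^L+2+L$, a constant independent of $\eta$.

**Lemma 1.2:** Assume (H1), (H3) and (H4). W.p.1, for all sufficiently large $k$,

$$\max_{t\in B_k}\|\theta_t-z_k\|\le C\eta w_k,\qquad\|z_{k+1}-T_\eta z_k\|\le C\eta^2w_k.\tag{8}$$

*Proof:* Take $k$ so large that $\varepsilon_k\le\eta$ and $\eta_k\le\eta+\eta^2$. In particular, $\eta_k\le2\eta\le1$. By (6),

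$$1+\|\theta_{t+1}\|\le(1+L\alpha_t)(1+\|\theta_t\|).$$

So $1+\|\theta_t\|\le e^Lw_k$ for $t\in B_k$. Summing the increments gives $\|\theta_t-z_k\|\le2Le^L\eta w_k$, which implies the first bound. Next,

$$\begin{aligned}z_{k+1}-T_\eta z_k={}&\sum_{t\in B_k}\alpha_t\big(F(\theta_t,Y_t)-F(z_k,Y_t)\big)\\&+\eta_k\big(\nu_kF(z_k,\cdot)-h(z_k)\big)+(\eta_k-\eta)h(z_k).\end{aligned}$$

The three terms have norms at most $4L^2e^L\eta^2w_k$, $2\eta^2w_k$ and $L\eta^2w_k$, respectively. ∎

*Proof of Theorem 3.2:* Use the norm in which $T_\tau$ is a contraction, and write its contraction factor as $1-c\tau$ with $c>0$. By Banach's fixed-point theorem and (3), equation (2) has a unique solution $\theta^*$, and every $T_\eta$ fixes it.

Let $0<\eta\le\min\{1/2,\tau,c/(2C)\}$. The map $T_\eta=(1-\eta/\tau)I+(\eta/\tau)T_\tau$ has Lipschitz constant at most $1-c\eta$. Put $e_k=\|z_k-\theta^*\|$ and $\beta=1+\|\theta^*\|$, so that $w_k\le\beta+e_k$. By (8), w.p.1 and for all large $k$,

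$$e_{k+1}\le(1-c\eta)e_k+C\eta^2(\beta+e_k)\le\Big(1-\frac{c\eta}2\Big)e_k+C\beta\eta^2.$$

Therefore $\limsup_ke_k\le2C\beta\eta/c\le\beta$, and $\limsup_kw_k\le2\beta$. The first bound in (8) now yields

$$\limsup_{t\to\infty}\|\theta_t-\theta^*\|\le2C\beta\Big(1+\frac1c\Big)\eta\quad\text{w.p.1}.$$

The left side does not depend on $\eta$. Letting $\eta\to0$ along a sequence finishes the proof. ∎

*Remark:* Lemma 1.2 assumes no contraction. W.p.1 it holds simultaneously for all $\eta=1/n$, $n\ge2$. If $\theta_t\to\theta\in\mathbb R^M$ on such a path, then (8) gives $\|h(\theta)\|\le C\eta(1+\|\theta\|)$ for all these $\eta$, so $h(\theta)=0$. Thus one part of the theorem in [1] survives under its original hypotheses: w.p.1, if the iterates converge, their limit solves (2).

### C. Contraction of the Euler step

We prove Proposition 3.3. For $u=\theta-\theta'$, put

$$U=|Q_u(x,a)|,\qquad W=\max_b|Q_u(y,b)|.$$

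Then

$$\Big|\max_bQ_\theta(y,b)-\max_bQ_{\theta'}(y,b)\Big|\le W\le\|u\|_\infty.\tag{9}$$

*Under condition (4).* Inequality (9), followed by (4), gives

$$\begin{aligned}2u^\top\big(h(\theta)-h(\theta')\big)&\le2\gamma\hat{\mathbb E}[UW]-2\hat{\mathbb E}[U^2]\\&=-\hat{\mathbb E}[(U-\gamma W)^2]-\hat{\mathbb E}[U^2-\gamma^2W^2]\\&\le-\hat{\mathbb E}[(U-\gamma W)^2].\end{aligned}$$

By (H2), and because $x$ and $y$ have the same law, $U$ and $W$ have the same finite essential supremum. For $u\ne0$ it is positive, since $\hat{\mathbb E}[U^2]=u^\top\Sigma u>0$. As $\gamma<1$, the equality $U=\gamma W$ cannot then hold almost surely.

The function $u\mapsto\hat{\mathbb E}[(U-\gamma W)^2]$ is thus positive away from 0. It is also continuous and homogeneous of degree 2, so it is at least $\kappa\|u\|_2^2$ for some $\kappa>0$. Taking $L$ in (6) for the Euclidean norm, we get

$$\|T_\tau\theta-T_\tau\theta'\|_2^2\le(1-\kappa\tau+L^2\tau^2)\|u\|_2^2.$$

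Hence $T_\tau$ is a contraction for $0<\tau<\kappa/L^2$.

*Under condition (5).* By (H3), $\Sigma_{ii}\le1$. Inequality (9) therefore gives, for each coordinate $i$,

$$\big|(T_1\theta-T_1\theta')(i)\big|\le\Big(1-\Sigma_{ii}+\sum_{j\ne i}|\Sigma_{ij}|+\gamma\hat{\mathbb E}|\xi_i|\Big)\|u\|_\infty.$$

Each factor in parentheses is less than 1, so $T_1$ is a contraction in the maximum norm. ∎

## REFERENCES

[1] F. S. Melo and M. I. Ribeiro, "Convergence of Q-learning with linear function approximation," *Proc. European Control Conference*, 2007.

[2] C. Watkins, *Learning from Delayed Rewards*, Ph.D. thesis, University of Cambridge, 1989.

[3] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *Proc. ICML*, 1995.

[4] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[5] D. P. de Farias and B. Van Roy, "Fixed points of approximate value iteration and temporal-difference learning," *Proc. ICML*, pp. 207–214, 2000.

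[6] P. Mehta and S. Meyn, "Optimistic training and convergence of Q-learning – Extended version," arXiv:2602.06146, 2026.

[7] F. S. Melo, S. P. Meyn and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," *Proc. ICML*, 2008.

[8] Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke and S. T. Maguluri, "Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning," arXiv:1905.11425, 2019.

[9] H.-D. Lim and D. Lee, "Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration," arXiv:2504.10865, 2025.

[10] D. Lee and H.-D. Lim, "A switching system theory of Q-learning with linear function approximation," arXiv:2605.11021, 2026.

[11] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[12] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.*, vol. 38, 2000.

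[13] S. Liu, S. Chen and S. Zhang, "The ODE method for stochastic approximation and reinforcement learning with Markovian noise," arXiv:2401.07844, 2024.

[14] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, 1996.

[15] X. Qian, Z. Xie, X. Liu and S. Zhang, "Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise," arXiv:2411.13711, 2024.

[16] X. Liu, Z. Xie and S. Zhang, "Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift," arXiv:2605.07104, 2026.
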